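# Minimax entropy production for one run of a quantum process: a formula and an uncomputable remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy production (EP) of a device depends on the state it is given. For a classical map, the smallest worst-case EP that a designer can reach has a known formula, and a simple algorithm computes it. We study this *minimax EP* for a single run of a quantum channel on $d$ levels, implemented with infidelity at most $\epsilon$ by a unitary interaction with a finite-dimensional thermal bath. We first give a formula in which the bath no longer appears. It generalizes the classical formula, and it holds up to a factor of four in $\epsilon$ and an additive term $\log(1/\epsilon)+3\log\log(2d)+O(1)$. We then show that the remainder cannot be computed. For dephasing channels with diagonal inputs, the minimax EP lies between $0$ and $\log(1/\epsilon)$ in every dimension. Yet for each sufficiently small fixed rational $\epsilon$, no algorithm distinguishes the value $0$ from values of at least $\log(1/\epsilon)-O(1)$. When all inputs are allowed and the error tends to zero, no algorithm computes the minimax EP of dephasing channels to within any additive constant. Both undecidability results allow unbounded dimension and rest on $\mathrm{MIP}^*=\mathrm{RE}$.

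---

*Introduction—* Consider a system with $d\ge2$ levels that interacts once with a finite-dimensional heat bath. We set $k_BT=1$ and shift the bath Hamiltonian $H$ so that its Gibbs state is $\tau=e^{-H}$. A bath together with a joint unitary $U$ is an *implementation*. It determines a channel $M$ and a heat operator $f$,

$$
M(\rho)=\operatorname{tr}_B\!\left[U(\rho\otimes\tau)U^\dagger\right],\qquad
f=\operatorname{tr}_B\!\left[(1\otimes\tau)(U^\dagger HU-H)\right]. \tag{1}
$$

Its entropy production (EP) on the input $\rho$ is [1]

$$
\Sigma(\rho)=S(M\rho)-S(\rho)+\operatorname{tr}f\rho\ \ge0, \tag{2}
$$

where $S$ is the von Neumann entropy in nats.

A designer usually knows which map a device should perform, but not which states its users will supply. Yousef, Ansbacher, and Wolpert solved the resulting worst-case problem for classical stochastic maps [2]. The optimum is $\max_pH_p(X|Y)$, and a convergent iteration finds it. Their argument splits the EP into a mismatch cost and a residual cost. It then uses the fact that a classical map can be implemented with any full-support prior and vanishing residual cost.

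The split also holds for quantum processes [3], but the residual cost can no longer be removed. Aksak and Turgut asked which heat operators are compatible with a given channel, and answered this for complete erasures and extremal channels [4]. Bedingham and Maroney proved that quantum operations generically exceed Landauer's bound, and left open how to attain the least excess [5]. Optimal costs are known for a deterministic supply of work [6] and for many parallel copies [7]. Here we treat the mean EP of one run. We determine its minimax value up to a logarithmic remainder, and prove that the remainder is uncomputable.

*The minimax problem—* Let $G$ be the desired channel, and let $\mathcal S$ be a nonempty compact set of inputs on which EP is assessed. The device must be accurate on every input, including inputs entangled with a reference. Its error is the worst-case infidelity

$$
\operatorname{err}(M,G)=1-\min_\psi F\big((M\otimes\mathrm{id})\psi,\,(G\otimes\mathrm{id})\psi\big),
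$$

where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The square root of the error is a metric, and the error is at most half the diamond distance. The *minimax EP* is

$$
\Sigma^*_\epsilon(G,\mathcal S)=\inf_{\operatorname{err}(M,G)\le\epsilon}\ \max_{\rho\in\mathcal S}\Sigma(\rho),
\qquad
\Sigma_0^*=\lim_{\epsilon\to0^+}\Sigma^*_\epsilon . \tag{3}
$$

The infimum runs over all implementations, with no bound on the size of the bath. When $\mathcal S$ is a single state, Eq. (3) asks for the least dissipation at a known input.

*Arbitrary channels—* A *Kraft decomposition* of $G$ is a finite list of Kraus operators $K_k$ for $G$, together with real numbers $q_k$, such that

$$
\sum_ke^{-q_k}K_kK_k^\dagger\le1. \tag{4}
$$

Its heat operator is $f_K=\sum_kq_kK_k^\dagger K_k$. One can think of $q_k$ as the heat released on branch $k$. The necessity of Eq. (4) is a standard fluctuation-theorem calculation (compare Ref. [8]), and taking all $q_k$ equal gives the condition behind Ref. [6]. Define

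$$
\Phi(G,\mathcal S)=\inf_{(K_k,q_k)}\ \max_{\rho\in\mathcal S}\big[S(G\rho)-S(\rho)+\operatorname{tr}f_K\rho\big]. \tag{5}
$$

Let $\Phi_\epsilon(G,\mathcal S)$ be the infimum of $\Phi(G',\mathcal S)$ over channels with $\operatorname{err}(G',G)\le\epsilon$.

**Theorem 1.** *There is an absolute constant $c$ such that the following hold for every channel $G$ on $d$ levels and every $0<\epsilon\le1$, with $b=\log(1/\epsilon)+3\log\log(2d)+c$.*

*(a) The heat operator of any implementation comes from a Kraft decomposition of its channel $M$. Conversely, for any Kraft decomposition of $G$ there is an implementation with error at most $\epsilon$ and $f\le f_K+b$.*

*(b) For every $\mathcal S$,*

$$
\Phi_\epsilon(G,\mathcal S)\ \le\ \Sigma^*_\epsilon(G,\mathcal S)\ \le\ \Phi_{\epsilon/4}(G,\mathcal S)+b. \tag{6}
$$

The proof is in Supplemental Material Secs. SI and SII. For $n$ qubits the EP can be of order $n$, while $b=\log(1/\epsilon)+O(\log n)$.

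The quantity $\Phi$ has a dual form. Fix linearly independent Kraus operators for $G$, and define the matrices $(\omega_\rho)_{jk}=\operatorname{tr}K_j\rho K_k^\dagger$ and $(\Gamma_\sigma)_{jk}=\operatorname{tr}\sigma K_jK_k^\dagger$. We show in Sec. SIII that

$$
\Phi(G,\mathcal S)=\max_{\mu,\sigma}\left\{\int\big[S(G\rho)-S(\rho)\big]\,d\mu(\rho)-D_{\rm M}(\omega_{\bar\rho}\,\|\,\Gamma_\sigma)\right\}. \tag{7}
$$

Here $\mu$ is a probability measure on $\mathcal S$ with mean $\bar\rho$, $\sigma$ is a state, and $D_{\rm M}$ is the measured relative entropy [9]. For a classical map with all diagonal inputs allowed, Eq. (7) equals $\max_pH_p(X|Y)$. It also detects costs that have no classical counterpart. For complete dephasing of a known uniform superposition it gives $\log d$, although the input is not uncertain at all.

*Dephasing channels—* We next ask whether the gap in Eq. (6) can be closed. It is enough to consider the channels

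$$
G_C(|x\rangle\langle y|)=C_{xy}\,|x\rangle\langle y|, \tag{8}
$$

where $C$ is a correlation matrix, meaning that it is positive semidefinite with unit diagonal. These channels fix every diagonal state, and $q_k=0$ satisfies Eq. (4). Neither Landauer's bound nor Eq. (5) therefore forces any dissipation on diagonal inputs. In the next two theorems, an algorithm receives a matrix $C$ of arbitrary size whose entries have rational real and imaginary parts.

**Theorem 2.** *Let $\mathcal S$ be either the set of all diagonal states or the maximally mixed state alone. There is an absolute constant $c_0$ such that:*

*(a) For every $C$ and every $0<\epsilon\le1$, we have $0\le\Sigma^*_\epsilon(G_C,\mathcal S)\le\log(1/\epsilon)$.*

*(b) For each fixed rational $0<\epsilon<e^{-c_0}$, no algorithm distinguishes*

$$
\Sigma^*_\epsilon(G_C,\mathcal S)=0
\qquad\text{from}\qquad
\Sigma^*_\epsilon(G_C,\mathcal S)\ge\log(1/\epsilon)-c_0, \tag{9}
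$$

*even when promised that one of the two holds.*

Both cases in Eq. (9) must occur, since otherwise the problem would be trivial. The bound in part (a) is thus sharp up to $c_0$. Moreover, the worst-case error of any algorithm for this quantity improves by at most $c_0/2$ on that of always answering $\frac12\log(1/\epsilon)$.

Finally, we allow all inputs and let the error vanish, which is the direct quantum version of the problem in Ref. [2]. The minimax mismatch cost of a dephasing channel is computable:

$$
\Delta(C):=\inf_{\sigma>0}\max_\rho\big[D(\rho\|\sigma)-D(G_C\rho\|G_C\sigma)\big]=\max_pS\big(\sqrt p\,C\sqrt p\big), \tag{10}
$$

where $p$ ranges over diagonal states. The amount by which a real device must exceed it is not.

**Theorem 3.** *Let $\mathcal S$ be the set of all states. For each fixed $K>1$, no algorithm distinguishes $\Sigma_0^*(G_C,\mathcal S)\le\Delta(C)+1$ from $\Sigma_0^*(G_C,\mathcal S)\ge\Delta(C)+K$. Hence no algorithm computes $\Sigma_0^*$ to within any fixed additive constant.*

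*Origin of the cost—* We outline the argument here and give the proofs in Secs. SIV–SVII. Write $C$ as the Gram matrix of vectors $\Xi_x$. An accurate device must act on the bath with an operator that is nearly isometric and nearly linear in $\Xi_x$. We take each $\Xi_x$ to be a sum of many orthogonal vectors with arbitrary phases.

A fourth-moment inequality then leaves the device two options. It can spread the bath over about $1/\epsilon$ times as many states, which costs heat $\log(1/\epsilon)$. Or it can act like a measurement on the bath that selects one term of the sum. Linear relations among the vectors force such measurements to form a good strategy for a nonlocal game. Whether a good strategy exists is undecidable, because $\mathrm{MIP}^*=\mathrm{RE}$ [10,11].

Haagerup and Musat showed that some dephasing channels cannot be realized with a maximally mixed ancilla, and related such realizations to Connes' embedding problem [12]. That connection is our starting point. Theorem 2 also has to handle arbitrary bath Hamiltonians and a fixed error, and to find the size of the cost. The combination of a phase test with a smooth game follows Briët, Regev, and Saket [13].

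*Discussion—* For classical maps, the minimax EP is a conditional entropy that can be computed with certified error bounds. For quantum channels, Eq. (7) replaces that entropy, with the accuracy stated in Eq. (6). No computable formula gives the exact value in general. In particular, for finite-dimensional baths the question of Aksak and Turgut has the approximate answer in Theorem 1(a), but the least heat compatible with a channel is uncomputable. Optimizing the heat of classical circuits was recently shown to be NP-hard [14]. The obstruction found here remains when the whole channel is written out and running time is unlimited.

The same construction answers a question of Douglas [15]. The quantity $\kappa$ that governs the bath size needed for closed, repeated use of a channel is not computable to within any constant (Sec. SVII).

Our hard channels have very large dimension. We do not know whether undecidability persists in a fixed dimension, or whether the term $\log\log(2d)$ in Theorem 1 is needed.

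### References

[1] D. Reeb and M. M. Wolf, New J. Phys. **16**, 103011 (2014).

[2] M. Yousef, B. Ansbacher, and D. H. Wolpert, *Minimax entropy production for arbitrary processes*, arXiv:2610.03478.

[3] P. M. Riechers and M. Gu, Phys. Rev. E **103**, 042145 (2021); A. Kolchinsky and D. H. Wolpert, Phys. Rev. E **104**, 054107 (2021).

[4] Ç. Aksak and S. Turgut, *Heat transfer operators associated with quantum operations*, arXiv:1002.0733.

[5] D. J. Bedingham and O. J. E. Maroney, *The thermodynamic cost of quantum operations*, arXiv:1604.03749.

[6] P. Faist, F. Dupuis, J. Oppenheim, and R. Renner, Nat. Commun. **6**, 7669 (2015).

[7] P. Faist, M. Berta, and F. G. S. L. Brandão, arXiv:1911.05563; P. Faist, arXiv:2601.20155.

[8] J. Goold, M. Paternostro, and K. Modi, Phys. Rev. Lett. **114**, 060602 (2015).

[9] M. Berta, O. Fawzi, and M. Tomamichel, Lett. Math. Phys. **107**, 2239 (2017).

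[10] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, arXiv:2001.04383.

[11] K. Mastel and W. Slofstra, arXiv:2404.00926, Theorem 3.2, which is based on A. Natarajan and T. Zhang, *Quantum free games*, STOC 2023.

[12] U. Haagerup and M. Musat, Commun. Math. Phys. **303**, 555 (2011); **338**, 721 (2015).

[13] J. Briët, O. Regev, and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput. **13**(15), 1 (2017).

[14] A. Condon, D. Doty, N. Kornerup, D. Soloveichik, and D. Wolpert, arXiv:2610.33193.

[15] S. Douglas, *Bath dimension and initial entropy for closed repeated use of a quantum channel*, arXiv:2609.18267.

[16] K. M. R. Audenaert, J. Phys. A **40**, 8127 (2007).

[17] U. Haagerup and S. Thorbjørnsen, Doc. Math. **4**, 341 (1999).

[18] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, STOC 2014; I. Dinur, D. Steurer, and T. Vidick, Comput. Complex. **24**, 201 (2015).

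[19] R. Bhatia, *Matrix Analysis* (Springer, 1997), Sec. X.1.

[20] S. Khot, *Hardness results for coloring 3-colorable 3-uniform hypergraphs*, FOCS 2002.

---

# Supplemental Material

We write $\|\cdot\|_p$ for Schatten norms and $u=1/d$ for the maximally mixed state. All constants hidden in $O(\cdot)$ are absolute. We use the following form of the Fannes–Audenaert inequality [16]: two states on $D$ levels at trace distance at most $\delta$ have entropies that differ by at most $\delta\log D+\log2$.

## SI. Heat operators of implementations

Let $|i\rangle$ be bath eigenstates with energies $E_i$. Put $K_{ji}=e^{-E_i/2}\langle j|U|i\rangle$ and $q_{ji}=E_j-E_i$. These are Kraus operators for $M$, and $\sum q_{ji}K_{ji}^\dagger K_{ji}=f$. Unitarity gives

$$
\sum_{i,j}e^{-q_{ji}}K_{ji}K_{ji}^\dagger=\sum_je^{-E_j}\langle j|UU^\dagger|j\rangle=1.
$$

This proves the first statement of Theorem 1(a) and the lower bound in Eq. (6).

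Let $\mathcal R$ be the closure of the set of pairs $(M,f)$ given by implementations. It is convex, because two implementations can be mixed using $\tau=p\tau_1\oplus(1-p)\tau_2$ and $U=U_1\oplus U_2$. It therefore contains the mean of any bounded random element of $\mathcal R$. The error and the worst-case EP are continuous in $(M,f)$, so any pair in $\mathcal R$ with error strictly below $\epsilon$ gives an upper bound on $\Sigma^*_\epsilon$.

The next lemma is the standard quasistatic reset [1,4].

**Lemma 1.** *Let a finite ancilla $R$ start in any state $\omega$ and interact unitarily with the system. Let $M$ be the resulting channel and $\rho'_R$ the final ancilla state on input $\rho$. For every full-rank state $\gamma$ of $R$, we have $(M,f)\in\mathcal R$, where*

$$
\operatorname{tr}f\rho=-\operatorname{tr}(\rho_R'\log\gamma)-S(\omega). \tag{S1}
$$

*Proof.* By continuity we may assume that $\omega$ has full rank. Let $\gamma_1=\gamma,\dots,\gamma_N=\omega$ be equally spaced on the segment from $\gamma$ to $\omega$. Take a bath consisting of $R$, with Gibbs state $\omega$, and $N$ copies of $R$ with Gibbs states $\gamma_i$. After the interaction, swap $R$ with each copy in turn. The ancilla returns to $\omega$, and the total heat is

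$$
-\operatorname{tr}[(\rho_R'-\gamma)\log\gamma]-\sum_{i=2}^N\operatorname{tr}[(\gamma_{i-1}-\gamma_i)\log\gamma_i].
$$

The second term, with its sign, is a Riemann sum converging to $S(\gamma)-S(\omega)$. This gives Eq. (S1). ∎

## SII. Reaching the Kraft bound

Fix a Kraft decomposition of $G$ and put $\ell=\lceil\log_22d\rceil$. We first round the heats. Let

$$
y_k=e^{-q_k},\qquad y_k'=\min\{d,\ (y_k+1/d)/2\},\qquad j_k=\lceil-\log_2y'_k\rceil,
$$

so that $|j_k|\le\ell$. The positive operator $\sum K_kK_k^\dagger$ has trace $d$, and hence norm at most $d$. Likewise $\sum y_kK_k^\dagger K_k\le d$, by taking the trace of Eq. (4). Since $-\log y_k'\le q_k+\log2+y_k/d$, we obtain

$$
\sum_k2^{-j_k}K_kK_k^\dagger\le1,\qquad \log2\sum_kj_kK_k^\dagger K_k\le f_K+3. \tag{S2}
$$

We now use a Gaussian operator of the type studied in Ref. [17]. For an integer $m\geq1$, let $R=\bigoplus_{|j|\le\ell}R_j$ with $\dim R_j=m2^{j+\ell}$. Let $\omega$ be maximally mixed on a subspace $R_{\rm in}$ of dimension $2^\ell$. Let $g_k:R_{\rm in}\to R_{j_k}$ be independent matrices with independent centered complex Gaussian entries of variance $1/\dim R_{j_k}$. Then

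$$
\mathbb E\,g_k^\dagger g_l=\delta_{kl}1_{\rm in},\qquad \mathbb E\,g_kg_k^\dagger=\frac{2^{-j_k}}m1_{R_{j_k}}.
$$

Set $W=\sum_kK_k\otimes g_k$, so that $\mathbb EW^\dagger W=1$. Wick's formula for $\mathbb E(W^\dagger W)^2$ has two pairings, one of which gives the identity. By Eq. (S2),

$$
\mathbb E(W^\dagger W-1)^2=\frac1m\sum_{k,l:\,j_k=j_l}2^{-j_l}K_k^\dagger K_lK_l^\dagger K_k\otimes1\le\frac1m. \tag{S3}
$$

Write $W=V|W|$ with $V$ an isometry, chosen measurably. Since $(1-s)^2\le(1-s^2)^2$ for $s\ge0$, Eq. (S3) gives $\mathbb E(V-W)^\dagger(V-W)\le1/m$.

Extend $V$ to a unitary and apply Lemma 1, with $\gamma$ the equal mixture of the maximally mixed states of the spaces $R_j$. Averaging over the Gaussians gives a pair $(M,f)\in\mathcal R$.

Let $|\psi\rangle$ be an input with a reference, and let $|\omega\rangle$ purify $\omega$. The random vectors $V|\psi\rangle|\omega\rangle$ and $W|\psi\rangle|\omega\rangle$ are unit vectors in $L^2$ of the Gaussian measure. They purify $(M\otimes\mathrm{id})\psi$ and $(G\otimes\mathrm{id})\psi$, and their distance is at most $m^{-1/2}$. Hence

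$$
\operatorname{err}(M,G)\le\frac1{2m},\qquad |S(M\rho)-S(G\rho)|\le\frac{\log d}{\sqrt m}+\log2. \tag{S4}
$$

On $R_j$, the observable $-\log\gamma-S(\omega)$ equals $\log m+\log(2\ell+1)+j\log2$. The means of $j$ in the two vectors differ by at most $2\ell/\sqrt m$. In the second vector that mean is $\sum_kj_k\operatorname{tr}K_k\rho K_k^\dagger$. Thus

$$
f\le f_K+3+\log m+\log(2\ell+1)+2\ell/\sqrt m. \tag{S5}
$$

Choose $m=\lceil\ell^2/\epsilon\rceil$. The error is then at most $\epsilon/8$, the entropy difference is $O(1)$, and the extra heat is $\log(1/\epsilon)+3\log\ell+O(1)$. This completes Theorem 1(a). For part (b), apply the construction to a nearly optimal $G'$ with $\operatorname{err}(G',G)\le\epsilon/4$, and use $\sqrt{\epsilon/4}+\sqrt{\epsilon/8}<\sqrt\epsilon$.

For a dephasing channel, the Kraus operators are diagonal and $\sum K_kK_k^\dagger=1$. Repeat the construction with $R=\mathbb C^m$, a one-dimensional $R_{\rm in}$, Gaussian vectors $g_k\in\mathbb C^m$ with entries of variance $1/m$, and $\gamma=1/m$. Equation (S3) holds with all $j_k=0$. The isometry $V$ preserves each system basis state, so $M$ fixes diagonal states, and $f=\log m$. Taking $m=\lfloor1/\epsilon\rfloor$ gives error at most $1/(2m)<\epsilon$. This proves Theorem 2(a).

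## SIII. The dual formula

Fix linearly independent Kraus operators $K_j$. Every finite Kraus list for $G$ has the form $L_\alpha=\sum_j\overline{v_\alpha(j)}K_j$ with $\sum_\alpha|v_\alpha\rangle\langle v_\alpha|=1$. Given heats $q_\alpha$, put $Y=\sum_\alpha e^{-q_\alpha}|v_\alpha\rangle\langle v_\alpha|$.

Equation (4) says that $\operatorname{tr}Y\Gamma_\sigma\le1$ for every state $\sigma$. The operator Jensen inequality shows that the mean heat is at least $-\operatorname{tr}\omega_\rho\log Y$. Equality holds when the $v_\alpha$ form an eigenbasis of $Y$, and every $Y>0$ arises in this way. Therefore

$$
\Phi=\inf_{Y>0}\max_{\mu,\sigma}\left\{\int[S(G\rho)-S(\rho)]\,d\mu-\operatorname{tr}\omega_{\bar\rho}\log Y+\operatorname{tr}Y\Gamma_\sigma-1\right\}.
$$

The constraint could be dropped because optimizing the scale of $Y$ sets $\max_\sigma\operatorname{tr}Y\Gamma_\sigma=1$.

The expression is convex in $Y$ and affine in $(\mu,\sigma)$, which ranges over a compact convex set. Sion's minimax theorem exchanges the two optimizations. Equation (7) follows from the variational formula [9]

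$$
D_{\rm M}(\omega\|\Gamma)=\sup_{Y>0}\,[\operatorname{tr}\omega\log Y+1-\operatorname{tr}Y\Gamma].
$$

For a classical map, take the nonzero operators $\sqrt{G(y|x)}\,|y\rangle\langle x|$ and let $\bar\rho=p$ be diagonal. The integral in Eq. (7) is at most $H_p(Y|X)$, with equality when $\mu$ is supported on basis states. Measuring in the $(x,y)$ basis gives

$$
D_{\rm M}(\omega_p\|\Gamma_\sigma)\ge\sum_{x,y}p(x)G(y|x)\log\frac{p(x)}{\sigma_{yy}}\ge H_p(Y)-H_p(X),
$$

with equality at $\sigma=Gp$. Hence $\Phi=\max_pH_p(X|Y)$.

## SIV. Encoding the halting problem

We use $\mathrm{MIP}^*=\mathrm{RE}$ in the following form [10,11]. An algorithm turns any Turing machine into a finite two-player game, with a rational distribution $\nu(r,s)$ on question pairs and at most $A$ answers per question, such that:

- If the machine halts, there are finite-dimensional projective measurements $\{P^r_a\}_a$ for which $P^r_a$ and $P^s_b$ commute whenever $\nu(r,s)>0$. For such questions, $P^r_aP^s_b=0$ if $(a,b)$ is rejected.
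- If it does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.

The first item is the perfect oracularizable synchronous strategy of Ref. [11], in a representation where its trace is faithful. We may assume that every question pair in the support has an accepted answer, since otherwise we already know that the machine does not halt.

A *projection game* $\mathcal G$ consists of a distribution on pairs $(v,z)$ of fine and coarse questions, finite label sets, and maps $\pi=\pi_{vz}$ from labels of $v$ to labels of $z$. For positive semidefinite matrices $X_{v,a}$ of a common size, put

$$
X_v=\sum_aX_{v,a},\qquad(\mathcal GX)_{z,b}=\mathbb E_{v|z}\sum_{a:\,\pi a=b}X_{v,a}.
$$

Let $\lambda(\mathcal G)$ be the least constant such that, for all such $X$,

$$
\mathbb E_z\sum_b\|(\mathcal GX)_{z,b}\|_2^2\le\lambda(\mathcal G)\,\mathbb E_v\|X_v\|_2^2. \tag{S6}
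$$

Convexity and positivity give $\lambda\le1$. This relaxed value and the method of the next lemma come from Ref. [18]. We include the proof because we need unnormalized matrices.

Define $\mathcal G_0$ as follows. The fine question is $v=(r,s)\sim\nu$, and its labels are the accepted pairs $(a,b)$. With probability $1/3$ each, the coarse question is $(1,r)$ with label $a$, or $(2,s)$ with label $b$, or a blank question with a single label.

**Lemma 2.** *For independent products, $\lambda(\mathcal G\otimes\mathcal G')\le\lambda(\mathcal G)\lambda(\mathcal G')$. If the machine does not halt, then $\lambda(\mathcal G_0)\le1-\delta/3$, where $\delta=(20A^2)^{-4}$.*

*Proof.* For the product, fix a coarse question and label $(z',b')$ of $\mathcal G'$. Apply Eq. (S6) for $\mathcal G$ to the family $\mathbb E_{v'|z'}\sum_{\pi a'=b'}X_{vv',aa'}$. Then fix $v$, and apply Eq. (S6) for $\mathcal G'$ to the family $\sum_aX_{vv',aa'}$. The two bounds compose to give the first claim.

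For the second, suppose that $\mathbb E\|X_v\|_2^2=1$ and the left side of Eq. (S6) exceeds $1-\delta/3$. Define

$$
X^1_{v,a}=\sum_bX_{v,ab},\qquad Y^1_{r,a}=\mathbb E_{s|r}X^1_{v,a},\qquad\bar X=\mathbb EX_v,
$$

and define $X^2_{v,b}$ and $Y^2_{s,b}$ symmetrically. Each of the three branches of $\mathcal G_0$ has value at most $1$, so each has value at least $1-\delta$. The blank branch gives $\|\bar X\|_2^2\ge1-\delta$ and $\mathbb E\|X_v-\bar X\|_2^2\le\delta$. The first branch gives

$$
\mathbb E\sum_a\|X^1_{v,a}-Y^1_{r,a}\|_2^2\le\delta,\qquad
\mathbb E\sum_{a\ne a'}\operatorname{tr}X^1_{v,a}X^1_{v,a'}\le\delta,
$$

and the second gives the symmetric bounds. If $(a,b)$ is rejected, then $X^2_{v,b}=\sum_{a'\ne a}X_{v,a'b}$. Summing over $b$ therefore gives

$$
\mathbb E\sum_{(a,b)\text{ rejected}}\operatorname{tr}X^1_{v,a}X^2_{v,b}\le\delta. \tag{S7}
$$

Let $Y_r=\sum_aY^1_{r,a}=\mathbb E_{s|r}X_v$, so that $\mathbb E\|Y_r-\bar X\|_2^2\le\delta$. Choose POVMs with $Y^1_{r,a}=Y_r^{1/2}M_{r,a}Y_r^{1/2}$. Positive matrices satisfy $\|B^{1/2}-B'^{1/2}\|_4^2\le\|B-B'\|_2$ [19]. With Hölder's inequality, this gives

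$$
\mathbb E\big\|Y^1_{r,a}-\bar X^{1/2}M_{r,a}\bar X^{1/2}\big\|_2^2
\le2\,\mathbb E\Big[\|Y_r-\bar X\|_2\big(\|Y_r\|_2+\|\bar X\|_2\big)\Big]\le4\sqrt\delta .
$$

Thus $X^1_{v,a}$ is within $3\delta^{1/4}$ of $\bar X^{1/2}M_{r,a}\bar X^{1/2}$ in root mean square, and both have root mean square norm at most $1$. The same holds for $X^2_{v,b}$, with POVMs $M'_{s,b}$.

Let the players share the pure state with coefficient matrix $\bar X/\|\bar X\|_2$, and measure $M_{r,a}$ and the transpose of $M'_{s,b}$. They answer $(a,b)$ with probability $\operatorname{tr}(\bar XM_{r,a}\bar XM'_{s,b})/\|\bar X\|_2^2$. By Eq. (S7) they lose with probability at most

$$
\frac{\delta+6A^2\delta^{1/4}}{1-\delta}<\frac12,
$$

which is a contradiction. ∎

We also need distinct labels to be merged only rarely. The following construction is a layered version of Khot's smoothing [20].

**Lemma 3.** *From a machine and a rational $\theta>0$, one can compute a finite set of words $w$, a rational full-support distribution $\mu$ on them, and label sets $A_w$. A set of words of measure at most $\theta$ is called terminal. Every other word has a random successor $w'$, with a map $\pi:A_w\to A_{w'}$. These satisfy:*

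*(i) For $w\sim\mu$ and any word $z$, $\Pr[w\text{ is nonterminal and }w'=z]\le\mu(z)$.*

*(ii) For some $t$, every fiber of every $\pi$ has size at most $t$, and $\Pr[\pi a=\pi a'\mid w]\le\theta/t$ whenever $a\ne a'$.*

*(iii) If the machine halts, there are finite-dimensional projective measurements $\{P_{w,a}\}_a$ with $P_{w',b}=\sum_{\pi a=b}P_{w,a}$ for every possible successor.*

*(iv) If it does not halt, all positive semidefinite families $X_{w,a}$ satisfy*

$$
\mathbb E\Big[\mathbf 1\{w\text{ nonterminal}\}\sum_a\operatorname{tr}X_{w,a}X_{w',\pi a}\Big]\le\theta\,\mathbb E\|X_w\|_2^2 .
$$

*Proof.* Choose $k$ with $(1-\delta/3)^{k/2}\le\theta$. Put $t=A^{2k}$, $L=\lceil1/\theta\rceil$, and $N=Lk+\lceil kt/\theta\rceil$. A word has $N$ slots.

To sample $\mu$, choose a layer $l$ uniformly from $\{0,\dots,L\}$, and choose $lk$ slots uniformly. Fill these with independent coarse questions of $\mathcal G_0$, and the rest with independent fine questions. A label of a word is a label for each slot.

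Layer $L$ is terminal. Otherwise, form the successor by choosing $k$ fine slots uniformly and independently replacing each question $v$ there by a coarse question drawn given $v$. The map $\pi$ projects the labels in those slots and keeps the others.

A successor of a random word in layer $l$ has the distribution of layer $l+1$, which gives (i). Two distinct labels differ in some slot, and they merge only if that slot is replaced. This has probability at most $k/(N-Lk)$, which gives (ii).

For (iii), use $P^r_aP^s_b$ in a fine slot, and $P^r_a$, $P^s_b$, or $1$ in a coarse slot. Then take the tensor product over slots.

For (iv), condition on the layer, on the $k$ replaced slots, and on the contents of all other slots. What remains is an instance of $\mathcal G_0^{\otimes k}$. Sum $X_{w,a}$ and $X_{w',b}$ separately over the labels of the unchanged slots. This can only increase the left side, since traces of products of two positive matrices are nonnegative. By Cauchy–Schwarz and Lemma 2, the conditional expectation is at most

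$$
\theta\,\big(\mathbb E\|X_w\|_2^2\big)^{1/2}\big(\mathbb E\|X_{w'}\|_2^2\big)^{1/2}\le\frac\theta2\,\mathbb E\big[\|X_w\|_2^2+\|X_{w'}\|_2^2\big].
$$

Now remove the conditioning and use (i). ∎

## SV. Isometries that are nearly linear in random phases

**Lemma 4.** *Let $g=(g_\alpha)$ be finitely many independent uniform fourth roots of unity, and let $T(g)$ be rectangular matrices of operator norm at most $1$. Put*

$$
W_\alpha=\mathbb E\,\bar g_\alpha T,\qquad W=\sum_\alpha g_\alpha W_\alpha,\qquad\Lambda=\sum_\alpha W_\alpha W_\alpha^\dagger .
$$

*Then $\sum_\alpha W_\alpha^\dagger W_\alpha\le1$, $\Lambda\le1$, and*

$$
\operatorname{tr}\Lambda^2\le\sum_\alpha\|W_\alpha\|_4^4+9\,\mathbb E\Big[\|T-W\|_2^2+\operatorname{tr}(1-T^\dagger T)\Big]. \tag{S8}
$$

*Proof.* The first two bounds are Bessel's inequality, applied to $T\phi$ and $T^\dagger\phi$ for fixed vectors $\phi$.

Let $B_{\alpha\beta}=W_\alpha^\dagger W_\beta$ for $\alpha\ne\beta$, let $B_{\alpha\alpha}=0$, and put $B=\sum\bar g_\alpha g_\beta B_{\alpha\beta}$. The functions $\bar g_\alpha g_\beta$ with $\alpha\neq\beta$ are orthonormal and have mean zero. Hence

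$$
\eta:=\mathbb E\|B\|_2^2=\operatorname{tr}\Lambda^2-\sum_\alpha\|W_\alpha\|_4^4=\mathbb E\operatorname{tr}\big[(W^\dagger W-1)B\big]. \tag{S9}
$$

We claim that $\mathbb E\|WB\|_2^2\le3\eta$. Expand $WB=\sum g_\gamma\bar g_\alpha g_\beta W_\gamma B_{\alpha\beta}$. The terms with $\gamma=\alpha$ contribute

$$
\sum_\beta\Big\|\sum_\alpha W_\alpha B_{\alpha\beta}\Big\|_2^2\le\eta,
$$

because $\Lambda\le1$. The other terms are orthogonal to these. Each of their monomials determines $\alpha$ and the unordered pair $\{\beta,\gamma\}$, so it occurs at most twice. They contribute at most $2\sum\|W_\gamma B_{\alpha\beta}\|_2^2\le2\eta$, which proves the claim.

With $V=T-W$, we have $W^\dagger W-1=-(1-T^\dagger T)-V^\dagger T-W^\dagger V$. Insert this in Eq. (S9) and apply Cauchy–Schwarz to each term. Using $0\le1-T^\dagger T\le1$ and the claim,

$$
\eta\le\sqrt\eta\,\Big[\big(\mathbb E\operatorname{tr}(1-T^\dagger T)\big)^{1/2}+(1+\sqrt3)\big(\mathbb E\|V\|_2^2\big)^{1/2}\Big].
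$$

Since $1+(1+\sqrt3)^2<9$, Eq. (S8) follows. ∎

## SVI. The channels and their entropy production

Fix a machine and a rational $0<\epsilon\le1/2$, and apply Lemma 3 with $\theta=\epsilon$. Replace each word by a number of copies proportional to $\mu(w)4^{-|A_w|}$. The copies share its probability equally, and a successor is now a uniformly random copy. Properties (i)–(iv) survive. For (iv), averaging $X$ over copies preserves the left side and does not increase the right side. From now on we call the copies words.

A *test* is a pair $\zeta=(w,g)$, where $g$ assigns a fourth root of unity to each label of $w$. Let $\Omega$ be the set of tests. By the choice of multiplicities, a uniform test has $w\sim\mu$ and independent uniform phases.

Let $\mathcal X$ consist of the sequences $x=(\zeta_1,\dots,\zeta_n)\in\Omega^n$ whose empirical distribution is within $1/|\Omega|$ of uniform in total variation. The fraction of sequences outside $\mathcal X$ decays exponentially in $n$. Choose $n$ so that it is at most $\min\{\epsilon,1/(n|\Omega|)\}$. The elements of $\mathcal X$ label the basis of our system, so $d=|\mathcal X|$.

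Call a family of vectors $\xi_{w,a}$ *consistent* if the vectors belonging to each word are mutually orthogonal and

$$
\sum_a\|\xi_{w,a}\|^2=1,\qquad\xi_{w',b}=\sum_{\pi a=b}\xi_{w,a} \tag{S10}
$$

for every word and every possible successor. Such a family defines unit vectors and a correlation matrix,

$$
\xi_\zeta=\sum_ag_a\xi_{w,a},\qquad\Xi_x=\frac1{\sqrt n}\sum_{i=1}^n|i\rangle\otimes\xi_{\zeta_i},\qquad C_{xy}=\langle\Xi_y,\Xi_x\rangle\quad(x,y\in\mathcal X).
$$

Let $\mathcal C$ be the set of matrices obtained in this way.

**Lemma 5.** *Every $C\in\mathcal C$ satisfies $S(C/d)\ge\max_pS(\sqrt p\,C\sqrt p)-4$.*

*Proof.* The matrix $\sqrt p\,C\sqrt p$ has the same entropy as $\sum_xp(x)|\Xi_x\rangle\langle\Xi_x|$. Let $\omega_0$ be the uniform average of $|\xi_\zeta\rangle\langle\xi_\zeta|$ over $\Omega$.

Dephase the register $i$ and use concavity. This bounds the entropy by $\log n+S(\sum_\zeta\bar p(\zeta)|\xi_\zeta\rangle\langle\xi_\zeta|)$, where $\bar p$ is the mean empirical distribution under $p$. By the definition of $\mathcal X$ and continuity of entropy, this is at most $\log n+S(\omega_0)+2$.

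On the other hand, the uniform average of $|\Xi_x\rangle\langle\Xi_x|$ over all of $\Omega^n$ is $(1/n)\otimes\omega_0$, because $\mathbb E\xi_\zeta=0$. Restricting to $\mathcal X$ moves this state by at most $1/(n|\Omega|)$ in trace distance, and so changes its entropy by at most $2$. ∎

**Lemma 6.** *There is an absolute constant $c_0\geq1$ with the following property. If the machine does not halt and $C\in\mathcal C$, then every implementation with $\operatorname{err}(M,G_C)\le4\epsilon$ satisfies*

$$
\operatorname{tr}fu\ \ge\ \Sigma(u)\ \ge\ \log(1/\epsilon)-c_0 .
$$

*Proof.* The first inequality holds because $S(Mu)\le\log d$. We prove the second in five steps.

*Step 1: the action on the bath is nearly linear.* Write $U_{yx}=\langle y|U|x\rangle$, $T_x=U_{xx}$, and $\|X\|_\tau^2=\operatorname{tr}\tau X^\dagger X$. On a maximally entangled input, the outputs of $M$ and $G_C$ have the purifications

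$$
d^{-1/2}\sum_{x,y}|x\rangle|y\rangle\otimes U_{yx}\tau^{1/2},\qquad d^{-1/2}\sum_x|x\rangle|x\rangle\otimes\Xi_x,
$$

where bath operators are viewed as Hilbert–Schmidt vectors. By Uhlmann's theorem there is a linear contraction $J$ with

$$
\frac1d\sum_{x\in\mathcal X}\langle J\Xi_x,T_x\tau^{1/2}\rangle\ge1-4\epsilon .
$$

For every $x\in\Omega^n$, with $\zeta_i=(w_i,g_i)$, define

$$
Z_{i,w,a}=n^{-1/2}J(|i\rangle\otimes\xi_{w,a})\,\tau^{-1/2},\qquad Z_x=\sum_{i,a}g_{i,a}Z_{i,w_i,a}.
$$

Then $\|Z_x\|_\tau\le1$ and $\sum_a\|Z_{i,w,a}\|_\tau^2\le1/n$. For each $i$, the operators $Z_{i,w,a}$ obey the linear relations in Eq. (S10) exactly.

Expanding the square shows that $\|T_x-Z_x\|_\tau^2+\operatorname{tr}\tau(1-T_x^\dagger T_x)$ has mean at most $8\epsilon$ over $\mathcal X$. Set $T_x=0$ outside $\mathcal X$. With $\mathbb E$ now the uniform average over $\Omega^n$,

$$
\mathbb E\Big[\|T_x-Z_x\|_\tau^2+\operatorname{tr}\tau(1-T_x^\dagger T_x)\Big]\le10\epsilon. \tag{S11}
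$$

*Step 2: energy shells.* Let $\Pi_j$ project onto the bath energies in $[j,j+1)$. Replace each operator $X$ above by the block-diagonal operator $\hat X=\bigoplus_jX\Pi_j$. Its $j$th block maps the $j$th nonempty shell into a separate copy of the bath.

On block-diagonal operators we use the trace $\operatorname{Tr}=\sum_je^{-j}\operatorname{tr}_j$ and its Schatten norms. Since $\tau\le\sum_je^{-j}\Pi_j\le e\tau$, we have $\|\hat X\|_2^2\le e\|X\|_\tau^2$, and the identity on the domain has trace at most $e$. Equation (S11) holds for the hatted operators and this trace, with an extra factor $e$.

Fix the words $w_1,\dots,w_n$. Define $W_{i,a}$, $W$, and $\Lambda$ from $\hat T$ as in Lemma 4, with $\alpha=(i,a)$, and put $D_{i,a}=W_{i,a}-\hat Z_{i,w_i,a}$. The operator $W$ is the orthogonal projection of $\hat T$ onto functions linear in the phases, and $\hat Z$ is such a function. Thus

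$$
\mathbb E\|\hat T-W\|_2^2+\mathbb E\sum_{i,a}\|D_{i,a}\|_2^2=\mathbb E\|\hat T-\hat Z\|_2^2=O(\epsilon). \tag{S12}
$$

Applying Lemma 4 in each block and summing with the weights $e^{-j}$ gives

$$
\mathbb E\operatorname{Tr}\Lambda^2\le\mathbb E\sum_{i,a}\|W_{i,a}\|_4^4+O(\epsilon). \tag{S13}
$$

*Step 3: the game bounds the fourth powers.* Fix $i$ and all words other than $w_i=w$. Write $W_{w,a}$, $Z_{w,a}$, and $D_{w,a}$ for the hatted coefficients as functions of $w$. Put $X_{w,a}=W_{w,a}^\dagger W_{w,a}$, so that $X_w=\sum_aX_{w,a}\le1$.

For a successor $w'$, the linear relations give

$$
W_{w,a}=W_{w',\pi a}+D_{w,a}-D_{w',\pi a}-O_a,\qquad O_a=\sum_{a'\ne a:\ \pi a'=\pi a}Z_{w,a'}.
$$

Take adjoints, multiply on the left by $W_{w,a}$, and sum the squared norms over $a$. Using $X_w\le1$ in the two terms that contain $D$,

$$
\frac14\sum_a\|W_{w,a}\|_4^4\le\sum_a\operatorname{Tr}X_{w,a}X_{w',\pi a}+\sum_a\|D_{w,a}\|_2^2+\sum_b\|D_{w',b}\|_2^2+\sum_a\|W_{w,a}O_a^\dagger\|_2^2 . \tag{S14}
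$$

We average over nonterminal $w$, its successor, and the other words, and then sum over $i$.

- Property (iv) holds for $\operatorname{Tr}$, as one sees by multiplying block $j$ by $e^{-j/2}$. Since $\|X_w\|_2^2\le\operatorname{Tr}X_w$, the first term contributes at most $\epsilon\,\mathbb E\sum_{i,a}\|W_{i,a}\|_2^2\le e\epsilon$.
- The next two terms contribute $O(\epsilon)$, by property (i) and Eq. (S12).
- By Cauchy–Schwarz within each fiber and property (ii), the mean of the last term over successors is at most
$$
t\cdot\frac\epsilon t\sum_{a,a'}\|W_{w,a}Z_{w,a'}^\dagger\|_2^2\le\epsilon\sum_{a'}\|Z_{w,a'}\|_2^2\le\frac{e\epsilon}n .
$$

For a terminal word, $\sum_a\|W_{w,a}\|_4^4\le\sum_a\|W_{w,a}\|_2^2\le2\sum_a\|D_{w,a}\|_2^2+2e/n$. Terminal words have probability at most $\epsilon$, so they also contribute $O(\epsilon)$ in total. Equation (S13) now gives

$$
\mathbb E\operatorname{Tr}\Lambda^2=O(\epsilon). \tag{S15}
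$$

*Step 4: small heats are unlikely.* Feed the device the state $u$, measure the bath energy before and after, and let $q$ be the increase. For a real number $h$, let $Q_h$ be the block-diagonal projection whose $j$th block selects energies at most $j+1+h$. Summing over the bath levels $E$ with multiplicity,

$$
\operatorname{Tr}Q_h\le\sum_E\ \sum_{j\ge E-1-h}e^{-j}\le\frac{e^2}{e-1}\,e^h\sum_Ee^{-E}\le5e^h .
$$

By Cauchy–Schwarz and Eq. (S15),

$$
\mathbb E\|Q_hW\|_2^2=\mathbb E\operatorname{Tr}Q_h\Lambda=O\big(\sqrt{\epsilon e^h}\big).
$$

On input $|x\rangle$, the probability that the system remains in $|x\rangle$ and $q\le h$ is at most $\|Q_h\hat T_x\|_2^2$. The probability that it leaves $|x\rangle$ is $\operatorname{tr}\tau(1-T_x^\dagger T_x)$. The set $\mathcal X$ contains at least half of $\Omega^n$, so Eqs. (S11) and (S12) give

$$
\Pr[q\le h]=O\big(\epsilon+\sqrt{\epsilon e^h}\big). \tag{S16}
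$$

*Step 5: from heat to EP.* In the same experiment, measure the output system in an eigenbasis of $Mu$, with eigenvalues $r_y$. This does not change the distribution of $q$. The variable $s=q-\log(d\,r_y)$ has mean $\Sigma(u)$. Unitarity, as in Sec. SI, gives $\mathbb Ee^{-s}\le1$, so $\Pr[s\le h]\le e^h$.

Since $F(Mu,u)\ge1-4\epsilon$, we have $\sum_y(\sqrt{r_y}-d^{-1/2})^2\le8\epsilon$. The outcomes with $r_y>2/d$ therefore have total probability $O(\epsilon)$. For all other outcomes $s\ge q-\log2$, so Eq. (S16) also holds for $s$. With $h_0=\log(1/\epsilon)$,

$$
\Sigma(u)\ge\mathbb E\min\{s,h_0\}=h_0-\int_{-\infty}^{h_0}\Pr[s\le h]\,dh\ge h_0-1-O\!\left(\int_0^{h_0}\big(\epsilon+\sqrt{\epsilon e^h}\big)\,dh\right).
$$

The last integral is at most $3$, which proves the lemma. ∎

## SVII. Undecidability

We first check Eq. (10). If $\rho$ has diagonal $p$, the triangle inequality for entropy gives $S(G_C\rho)-S(\rho)\le S(\sqrt p\,C\sqrt p)$, with equality for pure $\rho$. The left side is the mismatch cost for the prior $u$, which proves one direction. For any prior $\sigma$, average the mismatch cost over pure states with diagonal $p$ and random phases. The result is $S(\sqrt p\,C\sqrt p)$ plus the nonnegative mismatch cost of $p$, which proves the other direction.

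**A finite list of channels.** Given a machine and $\epsilon$, construct $\mathcal X$ as in Sec. SVI and put $\delta=\min\{\epsilon,1/d\}$. Let $\mathcal L$ consist of the correlation matrices $C'$ whose off-diagonal real and imaginary parts are multiples of $\delta/d$, and for which

$$
C'\ge(1-\delta)C\quad\text{for some }C\in\mathcal C. \tag{S17}
$$

There are finitely many candidates. Consistency is a set of rational linear conditions on the Gram matrix of the $\xi_{w,a}$, and $C$ is linear in that Gram matrix. Condition (S17) is thus decidable by Tarski's theorem, so $\mathcal L$ is computable.

Every $C\in\mathcal C$ has a partner in $\mathcal L$. To find one, round the off-diagonal entries of $(1-\delta)C+\delta1$, which changes the matrix by at most $\delta$ in operator norm.

Condition (S17) means that $G_{C'}=(1-\delta)G_C+\delta G_{C''}$ for a correlation matrix $C''$. Hence $\operatorname{err}(G_{C'},G_C)\le\epsilon$. For every $p$, the entropies of $\sqrt p\,C'\sqrt p$ and $\sqrt p\,C\sqrt p$ differ by at most $2$.

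**If the machine halts.** Let the measurements of Lemma 3(iii) act on $\mathbb C^D$. The Hilbert–Schmidt vectors $\xi_{w,a}=P_{w,a}/\sqrt D$ are consistent. Their channel $G_C$ is implemented exactly, with $f=0$, by the bath $\mathbb C^n\otimes\mathbb C^D$ with a constant Hamiltonian and

$$
U=\sum_{x\in\mathcal X}|x\rangle\langle x|\otimes\sum_i|i\rangle\langle i|\otimes\sum_ag_{i,a}P_{w_i,a}.
$$

Its EP vanishes on diagonal inputs. A partner $C'\in\mathcal L$ therefore has $\Sigma^*_\epsilon(G_{C'},\mathcal S)=0$ for both input sets of Theorem 2.

The channel $G_{C''}$ has a dilation with a pure ancilla of dimension $d$, so Lemma 1 realizes it with heat $\log d$. By convexity, $(G_{C'},\delta\log d)\in\mathcal R$. With all inputs allowed, this gives $\Sigma_0^*\le\Delta(C')+1$.

**If the machine does not halt.** Let $C'\in\mathcal L$, with $C$ as in Eq. (S17). An implementation of $G_{C'}$ with error at most $\epsilon$ implements $G_C$ with error at most $4\epsilon$. By Lemma 6,

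$$
\operatorname{tr}fu\ge\Sigma(u)\ge\log(1/\epsilon)-c_0. \tag{S18}
$$

This is the second case of Eq. (9).

With all inputs allowed, average the EP over uniform superpositions with random phases. Their mean is $u$, so the mean heat obeys Eq. (S18). As the error tends to zero, their output entropies tend uniformly to $S(C'/d)$. Lemma 5 and the comparison of $C'$ with $C$ give $S(C'/d)\ge\Delta(C')-8$. Thus

$$
\Sigma_0^*\ge\Delta(C')+\log(1/\epsilon)-c_0-8 .
$$

For Theorem 3, choose $\epsilon$ so that $\log(1/\epsilon)\ge K+c_0+8$.

**Proof of Theorems 2(b) and 3.** Suppose an algorithm distinguished the small case from the large case in either theorem. Run it in parallel on all members of $\mathcal L$. If the machine halts, some run answers "small." If it does not, every run answers "large," which includes the possibility that $\mathcal L$ is empty. Exactly one of these events is observed, in finite time, and this decides the halting problem. The last statement of Theorem 3 follows because $\Delta$ is computable. ∎

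**The bath cost of Ref. [15].** By Theorem 3.1 of that paper, $\kappa(G)$ is the limit, as the diamond error tends to zero, of the infimum of $\max_\rho[S(\rho'_R)-S(\omega)]$ over finite ancillas and unitaries. We express it in nats.

For any implementation, the entropy gain of the bath is at most the heat. In the halting case, the channel found above therefore has $\kappa\le1$.

In the other case, apply Lemma 1 with $\gamma=(1-t)\rho_R'+t\,1/\dim R$, where $\rho_R'$ is the final ancilla state on input $u$. As $t\to0$, the heat on input $u$ tends to the entropy gain. Equation (S18) then gives $\kappa\ge\log(1/\epsilon)-c_0$ for every member of $\mathcal L$. The same parallel search shows that $\kappa$ cannot be computed to within any additive constant.
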